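# Exactly calibrated estimation of a distribution function under Berkson and classical errors: existence and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let $Y=X+\varepsilon$ and $W=X+\delta$, where $X$, the classical error $\varepsilon$ and the Berkson error $\delta$ are independent. The law of $X$ is arbitrary. The errors have known densities whose suprema over unit intervals are summable. From a sample of $Y$ we seek a non-decreasing, possibly randomized estimator $\widehat F$ of the distribution function of $W$ that is *exactly calibrated*: for a new $W$, the variable $\widehat F(W)$ is uniform, whatever the law of $X$. For every such pair of errors and every sample size, we determine up to constant factors the minimax Cramér–von Mises risk of calibrated estimators. It is the cost of the cheapest additional Berkson error that makes unbiased estimation possible. Consistent calibrated estimators exist whenever the characteristic function $\varphi_\varepsilon$ has no real zero. For errors with exponential moments, they exist if and only if $\varphi_\delta/\varphi_\varepsilon$ has no multiple real pole. We also give a necessary and sufficient condition for the parametric rate. When $\varphi_\varepsilon$ has no real zero and $\varphi_\delta/\varphi_\varepsilon$ satisfies a derivative condition, we compute the rate explicitly.

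**Keywords** Cumulative distribution function · Deconvolution · Berkson errors · Classical errors · Calibration · Prediction limits

**Mathematics Subject Classification** 62G05 · 62G15 · 62G20

## 1 Introduction

Let $X$, $\varepsilon$ and $\delta$ be independent real random variables, and put

$$Y=X+\varepsilon,\qquad W=X+\delta. \tag{1.1}$$

The laws of the classical error $\varepsilon$ and the Berkson error $\delta$ are known, and the law $G$ of $X$ is not. We observe independent copies $Y_1,\dots,Y_n$ of $Y$ and want to estimate the cumulative distribution function (cdf) $F_W$. In an exposure study, $X$ is an ambient concentration, $Y$ is an instrument reading, and $W$ is the dose that a person receives.

One of the main uses of such an estimate is to name a level that the dose of a new person will exceed with probability, say, 5%. With direct observations this can be done exactly. If $F_W$ is continuous and $U$ is an independent uniform variable on $(0,1)$, the estimator $\widehat F(x)=(\#\{i:W_i\le x\}+U)/(n+1)$ makes $\widehat F(W)$ uniform for a new $W$. This fact underlies the distribution-free limits of Wilks (1941) and conformal predictive distributions (Vovk et al. 2019). We ask whether it has an analogue in the model (1.1), where no copy of $W$ is ever seen.

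From now on $W$ is independent of the sample. Let $\widehat F:\mathbb R\to[0,1]$ be a non-decreasing function computed from $Y_1,\dots,Y_n$ and independent auxiliary randomness. We call $\widehat F$ *calibrated* if

$$\mathbb P_G\big(\widehat F(W)\le u\big)=u\quad\text{for all }u\in(0,1)\text{ and all laws }G. \tag{1.2}$$

This is a finite-sample form of probabilistic calibration (Gneiting et al. 2007). The quantiles of a calibrated estimator are ordered prediction limits with exact coverage at every level.

The useless estimator $\widehat F\equiv U$ is calibrated, so the question is how accurate a calibrated estimator can be. We measure this by the Cramér–von Mises risk and its minimax value,

$$\mathcal R[\widehat F;G]:=\int\mathbb E_G|\widehat F(x)-F_W(x)|^2\,\mathrm dF_W(x),\qquad \mathcal R_n^*:=\inf_{\widehat F\text{ calibrated}}\ \sup_G\ \mathcal R[\widehat F;G]. \tag{1.3}$$

The supremum runs over all laws, with no smoothness or tail restriction.

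Without the constraint (1.2), deconvolution of a cdf was studied by Fan (1991), Hall and Lahiri (2008) and Dattner et al. (2011). For the model (1.1), Delaigle (2007) and Rimal and Pensky (2019) estimated the density of $W$. Phuong et al. (2022) estimated $F_W$ over Sobolev classes, assuming that the characteristic function $\varphi_\varepsilon$ has no real zero. They showed that a sufficiently smooth Berkson error restores the parametric rate. Their estimator need not be monotone and has no coverage guarantee. Belomestny and Goldenshluger (2021) studied how zeros of $\varphi_\varepsilon$ and their multiplicity affect density deconvolution.

Coverage from noisy data has been studied in other settings. Einbinder et al. (2024) give conditions under which conformal prediction is conservative under label noise, and Sesia et al. (2023) prove finite-sample coverage bounds for finitely many labels. Cohen et al. (2025) estimate the noise-free conformal threshold by deconvolution; see also Zheng et al. (2026) on conformal inference for latent variables. For normal means, the empirical Bayes intervals of Armstrong et al. (2022) are asymptotically conservative, and those of Xie (2026) have a coverage error that vanishes at a logarithmic rate. These works do not address which errors permit (1.2), or at what cost.

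We answer both questions for error densities whose suprema over unit intervals are summable (assumption **(A)** below).

1. For every $n$, the risk $\mathcal R_n^*$ is within constant factors of the value of a deterministic extremal problem (Theorem 4.1). No condition on the characteristic functions is needed.
2. Either $\mathcal R_n^*\to0$, or no calibrated sequence is consistent at any single law $G$ (Theorem 3.4). The first case holds if $\varphi_\varepsilon$ has no real zero. For errors with exponential moments, it holds exactly when all real poles of $\varphi_\delta/\varphi_\varepsilon$ are simple (Theorem 3.5).
3. Calibrated estimators attain the rate $n^{-1}$ if and only if some unconstrained estimator has mean squared error $O(n^{-1})$ uniformly in $x$ and $G$ (Theorem 4.2).
4. If $\varphi_\varepsilon$ has no real zero and a derivative condition holds, the rate is given by an explicit equation (Theorem 4.3).

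For instance, with a normal Berkson error, a uniform classical error gives the rate $n^{-1}$. With a triangular classical error, calibration rules out consistency, although $F_W$ is identifiable.

The starting point is the observation of Delaigle (2007) and Phuong et al. (2022) that a Berkson error regularizes the problem. A statistician can create one more Berkson error by shifting the estimator at random. We show that unbiased estimation of the resulting cdf can be converted into exact calibration. We also prove the converse: the sampling fluctuation of each quantile of a calibrated estimator must itself act as such an error.

Several tools are borrowed. Band-limited deconvolution kernels go back to Stefanski and Carroll (1990), and we use rearrangement as in Chernozhukov et al. (2009). Our level updates are related to those of Gibbs and Candès (2021), to their debiased version in Xi et al. (2025), and to online-to-batch conversion (Cesa-Bianchi et al. 2004). Those online schemes control an average coverage error, whereas the recursion below leaves no remainder. The converse uses the projection of Hájek (1968). The duality arguments are in the spirit of van der Vaart (1991) and Juditsky and Nemirovski (2009).

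Section 2 constructs the estimator. Section 3 treats calibration and consistency, and Sect. 4 gives the minimax bounds. Examples are in Sect. 5, and all proofs are in Sect. 6.

## 2 Notations and the estimator

### 2.1 Notations

We write $F_V$, $f_V$ and $\varphi_V$ for the cdf, density and characteristic function of a random variable $V$. Every cdf equals $0$ at $-\infty$ and $1$ at $+\infty$. The Fourier transform of a function $h$ is $\varphi_h(t):=\int \mathrm e^{\mathrm itx}h(x)\,\mathrm dx$. We put $m:=\varphi_\delta/\varphi_\varepsilon$. For a Borel function $g$ and a random variable $J$ with values in $[-\infty,\infty]$, let

$$\|g\|_{\rm loc}^2:=\sup_x\int_x^{x+1}g(y)^2\,\mathrm dy,\qquad \rho(J):=\mathbb E\min\{J^2,1\},\qquad \varphi_J(t):=\mathbb E[\mathrm e^{\mathrm itJ};|J|<\infty].$$

The letters $c,C$ denote positive constants which, unless stated otherwise, depend only on the error laws. We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded for large $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$.

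The following assumption is in force throughout.

**(A)** The errors have densities, and there is $L<\infty$ with $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}f\le L$ for $f=f_\varepsilon$ and $f=f_\delta$.

It holds for bounded densities that are unimodal or compactly supported, and it is preserved by finite mixtures and convolutions. It excludes unbounded densities and the case $\delta\equiv0$. It implies $L\ge1$ and, for all $G$, $x$ and $g$,

$$f_W\le L,\qquad \mathbb E_G\,g(x-Y)^2\le L\|g\|_{\rm loc}^2. \tag{2.1}$$

For a non-decreasing estimator $\widehat F$ with values in $[0,1]$, define the prediction limit and its risk at level $u$ by

$$\widehat q_u:=\sup\{x:\widehat F(x)\le u\}\in[-\infty,\infty],\qquad \mathcal R_u[\widehat F;G]:=\mathbb E_G|F_W(\widehat q_u)-u|^2 .$$

By Lemma 6.1 below,

$$\mathbb P_G(\widehat F(W)\le u)=\mathbb E_GF_W(\widehat q_u),\qquad \mathcal R[\widehat F;G]=\int_0^1\mathcal R_u[\widehat F;G]\,\mathrm du. \tag{2.2}$$

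So the risk of a calibrated estimator is the variance of its conditional coverage $F_W(\widehat q_u)$, averaged over the levels.

### 2.2 The estimator

**Definition 2.1** Let $J$ be a $[-\infty,\infty]$-valued random variable independent of $\delta$, and let $g:\mathbb R\to\mathbb R$ be bounded and Borel. The pair $(J,g)$ is *admissible* if

$$\mathbb E\,g(x-\varepsilon)-\mathbb P(\delta+J\le x)\quad\text{does not depend on }x\in\mathbb R. \tag{2.3}$$

It is *proper* if moreover $J$ is finite and the difference in (2.3) is zero.

Only the law of $J$ matters in this definition. For a proper pair, $g(x-Y)$ is an unbiased estimator of

$$F_*(x):=\mathbb P_G(W+J\le x)$$

under every $G$. Thus $J$ is an additional Berkson error that removes the ill-posedness.

Fix a proper pair $(J,g)$, an integer $d\ge1$, and $n\ge3$. Put

$$k:=\lfloor n/3\rfloor,\qquad M:=\max\{1,\sup|g|\},\qquad B:=2dM,$$

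and set $g(-\infty):=0$, $g(\infty):=1$. Choose $a$ with $\mathbb P(|\varepsilon|\le a)\ge1/2$. Let $\eta$ have a density proportional to $\sum_j(\sup_{[j,j+1]}f_\delta)\mathbb I_{[j-a,j+1+a]}$. The convolution of this sum with $f_\varepsilon$ is at least $f_\delta/2$, so

$$f_\delta\le Kf_{\varepsilon+\eta},\qquad K:=2(2a+1)L. \tag{2.4}$$

All auxiliary variables below are independent of each other, of the sample and of $W$.

*Step 1: a monotone pilot.* Let $\eta_i$ and $J_i$ be copies of $\eta$ and $J$, and put

$$\widetilde F(x):=\frac1k\sum_{i=1}^kg(x-Y_i),\qquad Z_i:=Y_{k+i}+\eta_i+J_i,\quad 1\le i\le k.$$

Clip the values $\widetilde F(Z_i)$ to $[0,1]$ and sort them as $b_1\le\dots\le b_k$. With $b_0:=0$, define $\overline F(x):=b_{\#\{i:Z_i\le x\}}$ and $\overline q_u:=\sup\{x:\overline F(x)\le u\}$.

*Step 2: a randomized score.* Draw $J$ and a uniform variable $U$ on $(0,1)$, and put

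$$S(x):=\frac{\max\{1,\lceil d\,\overline F(x+J)\rceil\}-1+U}{d}.$$

For $1\le l\le k$, let $\widehat H_l$ be the function on $[0,1]$ that is linear between the nodes $j/d$ and satisfies

$$\widehat H_l(0)=0,\qquad \widehat H_l(1)=1,\qquad \widehat H_l(j/d)=g(\overline q_{j/d}-Y_{2k+l}),\quad 0<j<d.$$

Given the pilot, $\widehat H_l$ is an unbiased estimator of the cdf of $S(W)$. Its slopes are at most $B$ in absolute value.

*Step 3: recalibration.* Put

$$p_l:=\frac4{8B+k+1-l},\qquad s_l:=\prod_{i<l}(1-p_i),\qquad \Phi_l(u):=\frac{u-p_l\widehat H_l(u)}{1-p_l}. \tag{2.5}$$

Since $p_lB<1/2$, each $\Phi_l$ is an increasing homeomorphism of $[0,1]$. Let $\Psi_1$ be the identity and $\Psi_{l+1}:=\Phi_l\circ\Psi_l$. Draw $\tau$ with $\mathbb P(\tau=l)=s_lp_l$ for $l\le k$ and $\mathbb P(\tau=k+1)=s_{k+1}$. The estimator is

$$\widehat F_{J,g,d}(x):=\begin{cases}\Psi_\tau^{-1}(S(x))&\text{if }\tau\le k,\\ \Psi_{k+1}^{-1}(U)&\text{if }\tau=k+1.\end{cases} \tag{2.6}$$

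**Remark 1** Step 3 can be read recursively. With probability $p_1$ we report the score unchanged. Otherwise the remaining data produce a uniform variable, which we transform to have cdf $\Phi_1$. On average, this cdf cancels the non-uniformity of the first branch.

The result is a non-decreasing step function with values in $[0,1]$. As with the noise-free estimator of Sect. 1, its limits at $\pm\infty$ need not be $0$ and $1$, so a prediction limit can be infinite.

## 3 Calibration and consistency

We begin with the two finite-sample properties of the estimator.

**Lemma 3.1** *For every proper pair, every $d\ge1$ and every $n\ge3$, the estimator $\widehat F_{J,g,d}$ is calibrated.*

**Proposition 3.2** *Under* **(A)**, *the estimator (2.6) satisfies*

$$\sup_G\mathcal R[\widehat F_{J,g,d};G]\le C\left\{\rho(J)+\frac{1+\|g\|_{\rm loc}^2}{n}+\frac1{d^2}+\Big(\frac{dM}{n}\Big)^4\right\}.$$

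The next lemma shows that every calibrated estimator gives rise to admissible pairs.

**Lemma 3.3** *Let* **(A)** *hold and let $\widehat F$ be calibrated. Fix $G$, $u\in(0,1)$ and $q\in\mathbb R$, and let $J$ have the law of $q-\widehat q_u$ under $\mathbb P_G$. Then there is a function $g$ such that $(J,g)$ is admissible, $|g|\le n$, and*

$$\mathbb E_G\,g(q-Y)^2\le n\,\mathcal R_u[\widehat F;G].$$

Together these results give a dichotomy. Let $\Lambda_\infty$ be the infimum of $\rho(J)$ over all admissible pairs.

**Theorem 3.4** *Let* **(A)** *hold.*

*(a) If $\Lambda_\infty=0$, then $\mathcal R_n^*\to0$.*

*(b) If $\Lambda_\infty>0$, then for every law $G$ there is $c_G>0$ such that $\mathcal R[\widehat F;G]\ge c_G$ for all $n$ and all calibrated $\widehat F$.*

In the usual cases the alternative can be read from the characteristic functions.

**Theorem 3.5** *Let* **(A)** *hold.*

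*(a) If $\varphi_\varepsilon$ has no real zero, then $\Lambda_\infty=0$.*

*(b) Suppose that $\mathbb E\mathrm e^{b|\varepsilon|}+\mathbb E\mathrm e^{b|\delta|}<\infty$ for some $b>0$, so that $m$ is meromorphic near the real axis. Then $\Lambda_\infty=0$ if and only if every real pole of $m$ is simple. If $t_0$ is a multiple real pole, every calibrated estimator satisfies*

$$\mathbb E_G\big[\mathrm e^{\mathrm it_0\widehat q_u};|\widehat q_u|<\infty\big]=0\quad\text{for all }G\text{ and }u\in(0,1). \tag{3.1}$$

**Remark 2** The obstruction remains if (1.2) is required only for laws with smooth densities. Indeed, convolving $G$ with a normal law of vanishing variance changes the joint law of $(Y_1,\dots,Y_n,W)$ by a vanishing amount in total variation. So (1.2) then extends to all $G$.

## 4 Upper and minimax lower bounds

An admissible pair has two costs: the size of the added error and the variance of the unbiased estimator. Define

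$$\Lambda_n:=\inf\left\{\rho(J)+\frac{\|g\|_{\rm loc}^2}{n}:\ (J,g)\text{ admissible}\right\}. \tag{4.1}$$

This is a convex problem in $g$ and the law of $J$. The pair $J\equiv\infty$, $g\equiv0$ shows that $\Lambda_n\le1$. Our main result is the following.

**Theorem 4.1** *Let* **(A)** *hold. There are constants $c,C>0$, depending only on the error laws, such that $\Lambda_n\ge c/n$ and*

$$c\,\Lambda_n\le\mathcal R_n^*\le C\,\Lambda_n\qquad\text{for all }n\ge1.$$

Its first consequence concerns the parametric rate. Hall and Lahiri (2008) gave a criterion for this rate in the model without Berkson error. The criterion below allows arbitrary zeros of both characteristic functions.

**Theorem 4.2** *Under* **(A)**, *the following statements are equivalent.*

*(i) Some sequence of estimators, not necessarily monotone or calibrated, satisfies $\sup_G\sup_x\mathbb E_G|\widehat F_n(x)-F_W(x)|^2\lesssim n^{-1}$.*

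*(ii) $\mathcal R_n^*\asymp n^{-1}$.*

*(iii) $F_\delta=g*f_\varepsilon$ for some function $g$ with $\|g\|_{\rm loc}<\infty$.*

To evaluate $\Lambda_n$ beyond this regime, suppose that $\varphi_\varepsilon$ has no real zero. Put

$$I(T):=\int_0^T\frac{|m(t)|^2}{1+t^2}\,\mathrm dt,$$

and let $T_n$ be the unique positive solution of

$$T_n^2\,I(T_n)=n. \tag{4.2}$$

The lower bound uses one more assumption.

**(B)** The function $m$ is locally absolutely continuous, and $I_1(T):=\int_0^T|m'(t)|^2(1+t^2)^{-1}\mathrm dt$ satisfies $I_1(T)\,I(T/2)\le C\,I(T)^2$ for all $T\ge1$.

It holds whenever $I_1\le CI$, and it also covers the supersmooth examples of Sect. 5.

**Theorem 4.3** *Let* **(A)** *hold, and suppose that $\varphi_\varepsilon$ has no real zero.*

*(a) We have $\mathcal R_n^*\lesssim T_n^{-2}$.*

*(b) If* **(B)** *holds, then $\mathcal R_n^*\asymp T_n^{-2}$. Moreover, fix any $G$ with a density satisfying $\inf_x(1+x^2)f_X(x)>0$. Every sequence of calibrated estimators then satisfies*

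$$\mathcal R[\widehat F_n;G]\gtrsim T_n^{-2},\qquad \mathcal R_u[\widehat F_n;G]\gtrsim T_n^{-2}\quad\text{for each }u\in(0,1).$$

**Remark 3** Since $T_n^{-2}=I(T_n)/n$, the rate in part (b) is parametric exactly when $I(\infty)<\infty$. This is condition (3.9) of Phuong et al. (2022). Under the assumptions of part (b), that condition is therefore equivalent to each statement of Theorem 4.2.

The lower bound in part (b) holds at individual laws, including the Cauchy law. So the smoothness of this law does not help a calibrated estimator.

**Remark 4** The upper bounds concern the integrated risk (1.3), and we do not claim them for $\sup_x\mathbb E_G|\widehat F(x)-F_W(x)|^2$. The lower bounds hold for this larger risk as well.

## 5 Examples

**(E1) Ordinary smooth errors.** Let **(A)** hold, let $\varphi_\varepsilon$ have no real zero, and let $m$ be locally absolutely continuous. Suppose that for $t\ge0$,

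$$c(1+t)^\beta\le|m(t)|\le C(1+t)^\beta,\qquad |m'(t)|\le C(1+t)^\beta .$$

Gamma errors with shapes $\beta_\varepsilon,\beta_\delta\ge1$ are an example, with $\beta=\beta_\varepsilon-\beta_\delta$. Then $I_1\le CI$, and Theorem 4.3 gives

$$\mathcal R_n^*\asymp\begin{cases}n^{-1}&\text{if }\beta<1/2,\\ n^{-1}\ln n&\text{if }\beta=1/2,\\ n^{-2/(2\beta+1)}&\text{if }\beta>1/2.\end{cases}$$

**(E2) Supersmooth errors.** Replace the two displayed conditions of (E1) by $\ln|m(t)|\sim bt^\gamma$ as $t\to\infty$, with $b,\gamma>0$, and $|m'(t)|\le C(1+t)^C|m(t)|$. Then $\ln I(T)\sim bT^\gamma$. The ratio $I(T)/I(T/2)$ grows faster than any power of $T$, while $I_1/I$ grows at most polynomially. So **(B)** holds and $\mathcal R_n^*\asymp(\ln n)^{-2/\gamma}$.

**(E3) Normal errors.** With standard deviations $\sigma_\varepsilon,\sigma_\delta>0$,

$$\mathcal R_n^*\asymp\begin{cases}n^{-1}&\text{if }\sigma_\delta\ge\sigma_\varepsilon,\\ (\ln n)^{-1}&\text{if }\sigma_\delta<\sigma_\varepsilon.\end{cases}$$

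In the second case, the estimator of Phuong et al. (2022, Theorem 4.2) has risk $O(n^{-\sigma_\delta^2/\sigma_\varepsilon^2})$ at the Cauchy law. Exact calibration turns this polynomial rate into a logarithmic one.

**(E4) Uniform classical error.** Let $\varepsilon$ be uniform on $[0,1]$, and let $f_\delta$ be any density satisfying **(A)**. As in the usual inversion formula for uniform noise (Groeneboom and Jongbloed 2003), put $g(x):=\sum_{j\ge0}f_\delta(x-j)$. Then $0\le g\le L$ and $g*f_\varepsilon=F_\delta$. Hence $\mathcal R_n^*\asymp n^{-1}$.

**(E5) Triangular classical error.** Let $\varepsilon$ be the sum of two independent uniform variables on $[0,1]$, and let $\delta$ be normal or Laplace with any variance. The zeros of $\varphi_\varepsilon$ are isolated, so $G$ is identifiable. However, $m$ has a double pole at $2\pi j$ for every integer $j\ne0$.

By (3.1), every calibrated prediction limit, given that it is finite, is uniformly distributed modulo $1$. This holds at every sample size and rules out consistency. If instead $\delta$ is uniform on $[0,1]$, the poles become simple and $\mathcal R_n^*\to0$.

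## 6 Proofs

We use four classical results.

- *Wiener's lemma* (Reiter and Stegeman 2000, Chapter 1). If $f\in L^1(\mathbb R)$ and $\varphi_f\neq0$ on a compact set, there is $\omega\in L^1(\mathbb R)$ with $\varphi_\omega\varphi_f=1$ on that set.
- *The maximal theorem* (Stein 1970, Chapter I). The operator $\mathcal Mh(u):=\sup_{z>0}(2z)^{-1}\int_{u-z}^{u+z}|h|$ is bounded on $L^2(\mathbb R)$.
- *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart 1990). The Kolmogorov distance $D$ between a cdf and the empirical cdf of $k$ independent observations satisfies $\mathbb P(D>z)\le2\mathrm e^{-2kz^2}$. Hence $\mathbb ED^2\le1/k$.
- *The minimax theorem* (Fan 1953). Let a real function be convex and lower semicontinuous in a first variable ranging over a compact convex set, and affine in a second variable ranging over a convex set. Then its min–sup equals its sup–min.

**Lemma 6.1** *Let $V$ have a continuous cdf $F$. Let $h:\mathbb R\to[0,1]$ be non-decreasing, and put $q_u:=\sup\{x:h(x)\le u\}$. Then*

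$$\mathbb P(h(V)\le u)=F(q_u),\qquad \int(h-F)^2\,\mathrm dF=\int_0^1(F(q_u)-u)^2\,\mathrm du.$$

**Proof** The variable $Z:=F(V)$ is uniform. The events $\{h(V)\le u\}$, $\{V\le q_u\}$ and $\{Z\le F(q_u)\}$ differ by null sets, which gives the first claim. For $y,z\in[0,1]$,

$$(y-z)^2=\int_0^12(u-z)\big(\mathbb I\{z\le u\}-\mathbb I\{y\le u\}\big)\,\mathrm du.$$

Put $y=h(V)$ and $z=Z$. The integrand has mean $\int_{F(q_u)}^u2(u-z)\,\mathrm dz=(F(q_u)-u)^2$. □

**Proof of Lemma 3.1** We work conditionally on $\overline F$. Let $H$ be the cdf of $S(W)$. Because of $U$, it is linear between the nodes $j/d$. By Lemma 6.1, $H(j/d)=F_*(\overline q_{j/d})$ for $0<j<d$. Since the pair is proper, $\mathbb E\widehat H_l(v)=H(v)$ for all $v\in[0,1]$.

Fix $u$ and put $u_l:=\Psi_l(u)$. By (2.5),

$$s_{l+1}u_{l+1}=s_lu_l-s_lp_l\widehat H_l(u_l).$$

The variable $u_l$ is independent of $\widehat H_l$. Summing over $l$ and taking expectations therefore gives

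$$u=\sum_{l=1}^ks_lp_l\,\mathbb EH(u_l)+s_{k+1}\mathbb Eu_{k+1}.$$

The pair $(S(W),U)$, the index $\tau$ and the sequence $(u_l)$ are independent. So the right-hand side equals

$$\sum_{l=1}^k\mathbb P(\tau=l,\,S(W)\le u_l)+\mathbb P(\tau=k+1,\,U\le u_{k+1})=\mathbb P\big(\widehat F_{J,g,d}(W)\le u\big).\qquad\square$$

**Proof of Proposition 3.2** Fix $G$, keep the notation of the last proof, and put $V:=\max\{1,L\|g\|_{\rm loc}^2\}$.

*The pilot.* Let $h:=\overline F-F_*$ and $\mathcal E:=\int h^2\,\mathrm dF_*$. Clipping and sorting do not increase the Euclidean distance to a non-decreasing vector with entries in $[0,1]$. Since the $Z_i$ are independent of $\widetilde F$, (2.1) gives

$$\mathbb E\,\frac1k\sum_{i=1}^kh(Z_i)^2\le\mathbb E\,(\widetilde F(Z_1)-F_*(Z_1))^2\le\frac Vk.$$

The function $h|h|$ has finitely many jumps, all upward, and between them its derivative is $-2|h|F_*'$. It starts at $0$ and ends at a non-positive value. Its total variation is thus at most $4\int|h|\,\mathrm dF_*\le4\sqrt{\mathcal E}$. The same bound holds for its absolute value $h^2$.

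By (2.4), $F_*'\le Kf_{Z_1}$. Let $D$ be the Kolmogorov distance for the sample $Z_1,\dots,Z_k$. Integration by parts yields

$$\mathcal E\le K\int h^2\,\mathrm dF_{Z_1}\le\frac Kk\sum_{i=1}^kh(Z_i)^2+4KD\sqrt{\mathcal E}.$$

As $4KD\sqrt{\mathcal E}\le\mathcal E/2+8K^2D^2$, we obtain

$$\mathbb E\,\mathcal E\le(2KV+16K^2)/k. \tag{6.1}$$

In the next three steps we condition on $\overline F$.

*The law of the score.* Put $e(v):=H(v)-v$ on $[0,1]$ and $e:=0$ elsewhere. Let $Q$ be the cdf of $\overline F(W+J)$. Lemma 6.1 gives $\int_0^1(Q(v)-v)^2\mathrm dv=\mathcal E$. Since $H$ and $Q$ agree at the positive nodes and $H(0)=0$,

$$Q(v-1/d)\le H(v)\le Q(v+1/d)\quad\text{for almost all }v\in[0,1].$$

It follows that $\int e^2\le C(\mathcal E+d^{-2})$. Now define

$$\Delta(u):=\sup_{0\le v\le1}\big\{|e(v)|-|v-u|/8\big\}\ge0.$$

Suppose that $z:=|e(v)|>|v-u|/8$. The interval between $v$ and $H(v)$ has length $z$ and lies in $[0,1]\cap[u-9z,u+9z]$. On it, monotonicity of $H$ gives $|e(v')|\ge z-|v'-v|$. Thus the integral of $|e|$ over it is at least $z^2/2$, and $\mathcal Me(u)\ge z/36$. Hence $\Delta\le36\,\mathcal Me$, and the maximal theorem gives

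$$\int_0^1\Delta(u)^2\,\mathrm du\le C(\mathcal E+d^{-2}). \tag{6.2}$$

*The recursion.* Put $N_l:=8B+k+1-l$ and $a_l:=p_l/(1-p_l)\le2p_l$. From $1-4/N_l\le(1-1/N_l)^4$ we get $s_l\le(N_l/N_1)^4$. Therefore

$$s_{k+1}\le(8B/k)^4,\qquad \sum_{l=1}^ks_lp_la_l\le32\sum_{l=1}^k\frac{N_l^2}{N_1^4}\le\frac{32}k. \tag{6.3}$$

Fix $u$ and write $\xi_l:=u_l-u$. Then $\xi_1=0$ and $\xi_{l+1}=\xi_l+a_l(u_l-\widehat H_l(u_l))$. By (2.1) and convexity, $\mathbb E(v-\widehat H_l(v))^2\le4V$ for all $v\in[0,1]$. Also $|e(u_l)|\le\Delta(u)+|\xi_l|/8$. Hence

$$\begin{aligned}\mathbb E\xi_{l+1}^2&\le\mathbb E\xi_l^2-2a_l\mathbb E[\xi_le(u_l)]+4Va_l^2\\&\le(1+a_l/2)\,\mathbb E\xi_l^2+4a_l\Delta(u)^2+4Va_l^2 .\end{aligned}$$

Multiply by $s_{l+1}$, and use $s_{l+1}a_l=s_lp_l$ and $s_{l+1}(1+a_l/2)=s_l-s_lp_l/2$. This gives

$$\tfrac12s_lp_l\,\mathbb E\xi_l^2\le s_l\mathbb E\xi_l^2-s_{l+1}\mathbb E\xi_{l+1}^2+4s_lp_l\Delta(u)^2+4Vs_lp_la_l .$$

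Summing over $l$ and using (6.3), we find

$$\mathbb E[\xi_\tau^2;\tau\le k]\le8\Delta(u)^2+256V/k. \tag{6.4}$$

*The distance to $F_*$.* Fix all variables except $W$ and $J$, and let $\tau\le k$. Then $\widehat F_{J,g,d}(W)$ is a non-decreasing function of $W+J$. It is at most $u$ with probability $H(j/d)$, where $j:=\lfloor du_\tau+1-U\rfloor$. Since $|j/d-u_\tau|\le1/d$,

$$|H(j/d)-u|\le\Delta(u)+\tfrac98\big(|\xi_\tau|+1/d\big).$$

Apply Lemma 6.1 to $W+J$, and bound the loss by $1$ when $\tau=k+1$. By (6.2)–(6.4),

$$\mathbb E\,|\widehat F_{J,g,d}(W)-F_*(W+J)|^2\le C\big\{\mathcal E+d^{-2}+V/k+(B/k)^4\big\}. \tag{6.5}$$

*Conclusion.* We have $F_*(x)=\mathbb EF_W(x-J')$ for a copy $J'$ of $J$. Since $f_W\le L$ and $L\ge1$,

$$|F_*(W+J)-F_W(W)|\le L\min\{|J|,1\}+L\,\mathbb E\min\{|J'|,1\}.$$

The mean square of the right-hand side is at most $4L^2\rho(J)$. The risk equals $\mathbb E|\widehat F_{J,g,d}(W)-F_W(W)|^2$, so (6.1) and (6.5) complete the proof. □

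**Proof of Lemma 3.3** Let $F_W$ be the cdf under $G$. Let $h_i(y)$ be the mean of $F_W(\widehat q_u)-u$ under $\mathbb P_G$ when the $i$-th observation is replaced by $y$. Then $|h_i|\le1$, and $\mathbb E_Gh_i(Y)=0$ by (2.2).

The variables $h_i(Y_i)$ are the projections of $F_W(\widehat q_u)-u$ onto mutually orthogonal subspaces, namely the centred functions of $Y_i$. By Bessel's inequality,

$$\sum_{i=1}^n\mathbb E_Gh_i(Y)^2\le\mathcal R_u[\widehat F;G]. \tag{6.6}$$

Let $D_z$ be the point mass at $z$, and put $G_s:=(1-s)G+sD_z$. Calibration under $G_s$ reads

$$\mathbb E_{G_s}\big[(1-s)F_W(\widehat q_u)+sF_\delta(\widehat q_u-z)\big]=u,\qquad0\le s\le1.$$

The left-hand side is a polynomial in $s$. Its derivative at $0$ vanishes, so

$$\mathbb E_GF_\delta(\widehat q_u-z)-u+\sum_{i=1}^n\mathbb Eh_i(z+\varepsilon)=0.$$

Put $g(v):=-\sum_ih_i(q-v)$ and $z=q-x$. The last identity becomes

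$$\mathbb Eg(x-\varepsilon)=\mathbb P(\delta+J\le x)-u.$$

So the pair is admissible, and $|g|\le n$. The remaining bound follows from (6.6) and the Cauchy–Schwarz inequality. □

**Lemma 6.2** *Let $(J,g)$ be admissible with $\rho(J)\le1/2$, and let $0<r\le1$. There is a proper pair $(J^\circ,g^\circ)$ with*

$$\rho(J^\circ)\le4\rho(J)+2r^2,\qquad\|g^\circ\|_{\rm loc}\le C\|g\|_{\rm loc},\qquad\sup|g^\circ|\le Cr^{-1/2}\|g\|_{\rm loc}.$$

**Proof** We have $p:=\mathbb P(|J|<\infty)\ge1/2$. Let $J'$ be $J$ conditioned to be finite, so that $\rho(J')\le2\rho(J)$. By (2.3), $g*f_\varepsilon=b+pF_{\delta+J'}$ for a constant $b$. Letting $x\to-\infty$ and using (2.1) with $G=D_0$ gives $|b|\le\sqrt L\|g\|_{\rm loc}$. The pair $(J',(g-b)/p)$ is proper.

Now add to $J'$ an independent uniform variable on $[0,r]$, and replace the function by its average over $[x-r,x]$. The pair remains proper. Averaging does not increase $\|\cdot\|_{\rm loc}$, and the Cauchy–Schwarz inequality gives the uniform bound. □

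**Proof of Theorem 3.4** (a) By Lemma 6.2 there are proper pairs with $\rho(J)$ arbitrarily small. For a fixed such pair and a fixed $d$, Lemma 3.1 and Proposition 3.2 give $\limsup_n\mathcal R_n^*\le C(\rho(J)+d^{-2})$. The right-hand side can be made arbitrarily small.

(b) Let $q_u$ be the smallest solution of $F_W(q_u)=u$, and put $s:=(\Lambda_\infty/2)^{1/2}$. Lemma 3.3 gives

$$\Lambda_\infty\le\rho(q_u-\widehat q_u)\le s^2+\mathbb P_G(|\widehat q_u-q_u|>s).$$

Therefore

$$\mathcal R_u[\widehat F;G]\ge\frac{\Lambda_\infty}2\min_\pm|F_W(q_u\pm s)-u|^2 .$$

The right-hand side does not depend on $n$ or $\widehat F$, and it is positive for all but countably many $u$. Integrating over $u$ gives the claim. □

For the next proofs, fix a variable $J_0$ whose characteristic function is infinitely differentiable and supported in $[-1,1]$. For example, normalize the squared modulus of the inverse Fourier transform of a smooth bump on $[-1/2,1/2]$ to get its density. Then $\rho(J_0/T)\le CT^{-2}$. Fix also an even, smooth, compactly supported $\theta:\mathbb R\to[0,1]$ with $\theta=1$ on $[-1,1]$.

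**Lemma 6.3** *Suppose that $\varphi_\varepsilon$ has no real zero. For every $T>0$ there is $g$ such that $(J_0/T,g)$ is admissible and $\|g\|_{\rm loc}^2\le C(1+I(T))$.*

**Proof** Put $J:=J_0/T$. By Wiener's lemma, $\theta m=\varphi_\kappa$ for some $\kappa\in L^1(\mathbb R)$, which does not depend on $T$. Let $g_0:=\kappa*F_J$, so that $|g_0|\le\|\kappa\|_1$.

Let $g_1$ be the inverse Fourier transform of $(1-\theta)m\varphi_J/(-\mathrm it)$. It is bounded, and Plancherel's identity gives

$$\int|g_1|^2\le\frac1\pi\int_1^{\max\{T,1\}}\frac{|m(t)|^2}{t^2}\,\mathrm dt\le I(T).$$

Both functions are real, because $m(-t)=\overline{m(t)}$. For $g:=g_0+g_1$, the derivative of $g*f_\varepsilon$ has Fourier transform $\theta\varphi_\delta\varphi_J+(1-\theta)\varphi_\delta\varphi_J=\varphi_{\delta+J}$. This proves (2.3). □

**Lemma 6.4** *Let $(J,g)$ be admissible. Let $\psi:\mathbb R\to\mathbb C$ be absolutely continuous and compactly supported, with $\psi'\in L^2(\mathbb R)$ and $\varphi_\varepsilon\ne0$ on its support. Let $\nu$ be the inverse Fourier transform of $-\mathrm it\psi(t)$. Then $\nu\in L^1(\mathbb R)$ and*

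$$\int g(-y)\nu(y)\,\mathrm dy=\frac1{2\pi}\int\psi(t)m(t)\varphi_J(t)\,\mathrm dt. \tag{6.7}$$

**Proof** By the Cauchy–Schwarz inequality and Plancherel's identity,

$$\frac1\pi\|\nu\|_1^2\le\int(1+y^2)|\nu(y)|^2\,\mathrm dy=\frac1{2\pi}\int\big(|\varphi_\nu|^2+|\varphi_\nu'|^2\big)<\infty. \tag{6.8}$$

Take $\omega$ from Wiener's lemma for $f_\varepsilon$ and the support of $\psi$, and put $\mu:=\omega*\nu$. Then $\mu*f_\varepsilon=\nu$ and $\int\mu=0$. The transform of $\mu*f_\delta$ is $-\mathrm it\psi m$. Its primitive that vanishes at $-\infty$ is therefore

$$(\mu*F_\delta)(x)=\frac1{2\pi}\int\mathrm e^{-\mathrm itx}\psi(t)m(t)\,\mathrm dt.$$

Convolve (2.3) with $\mu$ and evaluate at $0$. The constant and the infinite values of $J$ contribute nothing, since $\int\mu=0$. We get $(g*\nu)(0)=\mathbb E[(\mu*F_\delta)(-J);|J|<\infty]$, which is (6.7). □

We shall also use the following consequence of $1-\cos z\le\min\{2,z^2/2\}$:

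$$1-\Re\varphi_J(t)\le\max\{2,t^2/2\}\,\rho(J). \tag{6.9}$$

**Proof of Theorem 3.5** Part (a) follows from Lemma 6.3 on letting $T\to\infty$.

(b) Suppose first that all real poles of $m$ are simple, and put $J:=J_0/T$. The function $m\varphi_J/(-\mathrm it)$ is compactly supported. Since $m(0)=1$, it is smooth apart from finitely many simple poles $t_j$. It is thus the sum of a smooth compactly supported function and a linear combination of the functions $\theta(t-t_j)/(t-t_j)$.

Interpret these as principal values, and let $g$ be the inverse Fourier transform of the sum. Each singular term gives a constant times $\mathrm e^{-\mathrm it_jx}$ times the convolution of the sign function with a Schwartz function. So $g$ is bounded.

The function $-\mathrm it\varphi_\varepsilon(t)$ is smooth and vanishes at every $t_j$. Hence the distributional Fourier transform of $(g*f_\varepsilon)'$ is the ordinary function $\varphi_\delta\varphi_J$. So $(J,\Re g)$ is admissible, and letting $T\to\infty$ gives $\Lambda_\infty=0$.

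Suppose next that $t_0$ is a multiple real pole. Then $1/m(t)=(t-t_0)^2h(t)$, with $h$ analytic near $t_0$. Let $(J,g)$ be any admissible pair. Take a smooth $\zeta$ supported in $[1,2]$ with $\int\zeta=1$, and put

$$\psi(t):=\zeta\big((t-t_0)/s\big)/m(t).$$

For small $s>0$, neither $\varphi_\varepsilon$ nor $\varphi_\delta$ vanishes on $[t_0+s,t_0+2s]$, so Lemma 6.4 applies. The right-hand side of (6.7) is $s(\varphi_J(t_0)+o(1))/(2\pi)$ as $s\to0$. On the other hand,

$$\varphi_\nu(t_0+sz)=-\mathrm is^2(t_0+sz)\,z^2\zeta(z)\,h(t_0+sz).$$

As a function of $z$, this is supported in $[1,2]$ and is $O(s^2)$ together with its derivative. An affine change of the frequency variable preserves the $L^1$-norm of the inverse transform. So (6.8) gives $\|\nu\|_1=O(s^2)$.

Since $g$ is bounded, the left-hand side of (6.7) is $O(s^2)$. Hence $\varphi_J(t_0)=0$, and (6.9) gives $\Lambda_\infty\ge1/\max\{2,t_0^2/2\}$. Finally, (3.1) follows from Lemma 3.3 with $q=0$. □

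**Proof of Theorem 4.1** Let $(J,g)$ be admissible and put $p:=\mathbb P(|J|<\infty)$. The function $g*f_\varepsilon$ increases by $p$ over the real line, so $p\le2\sqrt L\|g\|_{\rm loc}$ by (2.1). The cost of the pair in (4.1) is at least $1-p+p^2/(4Ln)$. Thus $\Lambda_n\ge1/(16Ln)$.

*Upper bound.* If $n<3$ or $\Lambda_n\ge1/4$, the estimator $\widehat F\equiv U$ suffices. Otherwise put $r:=(2\Lambda_n)^{1/2}$, and apply Lemma 6.2 to a pair of cost at most $r^2$. Since $nr^2\ge c$, we obtain a proper pair $(J,g)$ with

$$\rho(J)\le Cr^2,\qquad 1+\|g\|_{\rm loc}^2\le Cnr^2,\qquad M\le C\sqrt{nr}.$$

For $d:=\lceil1/r\rceil$ we have $(dM/n)^4\le C/(n^2r^2)\le Cr^2$. Lemma 3.1 and Proposition 3.2 give $\mathcal R_n^*\le Cr^2$.

*Lower bound.* Let $\widehat F$ be calibrated and put $R:=\sup_G\mathcal R[\widehat F;G]$. Let $P_z$ be the standard Cauchy law centred at $z$. For a finitely supported probability vector $w=(w_j)_{j\in\mathbb Z}$, take

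$$G:=\tfrac12P_0+\tfrac12\sum_jw_jP_{-j}.$$

There is $c_1>0$, independent of $w$, such that $f_W\ge c_1$ on $[-2,2]$ and $f_Y(y)\ge c_1w_j$ for $|y+j|\le2$.

The levels $u=F_W(q)$ with $|q|\le1$ fill an interval of length at least $2c_1$. By (2.2), one of them has $\mathcal R_u[\widehat F;G]\le R/c_1$. For this $u$ and $q$,

$$c_1\min\{|\widehat q_u-q|,1\}\le|F_W(\widehat q_u)-u|,$$

and $f_Y(q-v)\ge c_1w_j$ for $v\in[j,j+1]$. So the pair from Lemma 3.3 satisfies $|g|\le n$ and

$$\Gamma(J,g;w):=\rho(J)+\frac1n\sum_jw_j\int_j^{j+1}g^2\le CR. \tag{6.10}$$

It remains to find one pair that works for all $w$. Identify $J$ with its law on the compact space $[-\infty,\infty]$, and give these laws the weak topology. Give the ball $\{|g|\le n\}$ of $L^\infty(\mathbb R)$ the weak-star topology. Admissibility means that

$$(g*f_\varepsilon)(x)-(g*f_\varepsilon)(0)=\mathbb E[F_\delta(x-J)-F_\delta(-J)]\quad\text{for all }x. \tag{6.11}$$

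These conditions are linear. They are also continuous, because $f_\varepsilon\in L^1(\mathbb R)$ and $F_\delta$ is continuous on $[-\infty,\infty]$. So the admissible pairs with $|g|\le n$ form a compact convex set.

On this set $\Gamma(\cdot,\cdot;w)$ is convex and lower semicontinuous, and $\Gamma$ is affine in $w$. By (6.10) and the minimax theorem, some admissible pair satisfies $\sup_w\Gamma(J,g;w)\le CR$. Since $\|g\|_{\rm loc}^2\le2\sup_j\int_j^{j+1}g^2$, we conclude that $\Lambda_n\le2CR$. □

**Proof of Theorem 4.2** Let $\mathcal B$ be the Banach space of functions $\nu$ with

$$\|\nu\|_{\mathcal B}:=\sum_j\|\nu\|_{L^2[j,j+1]}<\infty.$$

It is separable, and its dual consists of the functions with finite $\|\cdot\|_{\rm loc}$. By **(A)**, it contains all translates and reflections of $f_\varepsilon$.

*(iii) implies (i).* The estimator $n^{-1}\sum_ig(x-Y_i)$ is unbiased, and its variance is at most $L\|g\|_{\rm loc}^2/n$.

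*(iii) implies (ii).* Let $J$ be uniform on $[0,r]$, and average $g$ over $[x-r,x]$. This gives an admissible pair, so letting $r\to0$ shows that $\Lambda_n\le\|g\|_{\rm loc}^2/n$. Now apply Theorem 4.1.

*(ii) implies (iii).* By Theorem 4.1 there are admissible pairs $(J_n,g_n)$ with $\rho(J_n)\to0$ and $\sup_n\|g_n\|_{\rm loc}<\infty$. Let $g$ be a subsequential weak-star limit of $g_n$ in the dual of $\mathcal B$. Passing to the limit in (6.11) shows that $g*f_\varepsilon-F_\delta$ is constant. Subtract this constant from $g$.

*(i) implies (iii).* Here $C$ may also depend on the constant in (i). Let $\mu\neq0$ be a finitely supported signed measure of total mass zero, and put $\nu:=\mu*f_\varepsilon$. The transform of $\mu$ is analytic and $\varphi_\varepsilon\ne0$ near $0$, so $\nu\ne0$. Put $w_j:=\|\nu\|_{L^2[j,j+1]}/\|\nu\|_{\mathcal B}$ and

$$G:=\frac{|\mu|}{2|\mu|(\mathbb R)}+\frac12\sum_jw_jP_j .$$

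Under $G$ we have $f_Y\ge cw_j$ on $[j,j+1]$. Hence $\int\nu^2/f_Y\le C\|\nu\|_{\mathcal B}^2$.

Let $s:=n^{-1/2}\|\nu\|_{\mathcal B}^{-1}$. For large $n$, $G':=G+s\mu$ is a probability law. The likelihood ratio of the sample under $G'$ against $G$ has second moment

$$\Big(1+s^2\int\nu^2/f_Y\Big)^n\le\mathrm e^C .$$

By (i) and the Cauchy–Schwarz inequality, $\mathbb E_{G'}\widehat F_n(0)$ is within $Cn^{-1/2}$ of the values of $F_W(0)$ under both $G$ and $G'$. These values differ by $s(\mu*F_\delta)(0)$. Therefore

$$|(\mu*F_\delta)(0)|\le C\|\mu*f_\varepsilon\|_{\mathcal B},$$

with $C$ independent of $\mu$. By the Hahn–Banach theorem, there is $g$ with $\|g\|_{\rm loc}<\infty$ and $(\mu*F_\delta)(0)=(g*\mu*f_\varepsilon)(0)$ for all such $\mu$. Taking $\mu=D_{-x}-D_0$ shows that $g*f_\varepsilon-F_\delta$ is constant, which gives (iii). □

**Proof of Theorem 4.3** (a) Lemma 6.3 with $T=T_n$ gives

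$$\Lambda_n\le C\big\{T_n^{-2}+(1+I(T_n))/n\big\}.$$

Since $I(T_n)\ge I(T_1)>0$, (4.2) yields $\Lambda_n\le CT_n^{-2}$. Now apply Theorem 4.1.

(b) Put $N(g)^2:=\int g(y)^2(1+y^2)^{-1}\mathrm dy$. We first show that for every admissible pair and every $T\ge2$,

$$\rho(J)\le T^{-2}\quad\text{implies}\quad N(g)^2\ge c\,I(T/4). \tag{6.12}$$

Let $\chi(t):=(1-|t|/T)_+^2$ and

$$A:=\int_0^T\chi\,\mathrm dI=\int_0^T|\chi'|\,I,\qquad A_1:=\int_0^T\chi^2\,\mathrm dI_1=\int_0^T2\chi|\chi'|\,I_1 .$$

Apply Lemma 6.4 with $\psi(t):=\chi(t)\overline{m(t)}/(1+t^2)$. By (6.9), $\Re\varphi_J\ge1/2$ on $[-T,T]$, so the right-hand side of (6.7) is at least $A/(2\pi)$.

Next, $\chi^2\le\chi$ and $(\chi')^2=4\chi/T^2\le\chi$. The function $t/(1+t^2)$ and its derivative are bounded in modulus by $(1+t^2)^{-1/2}$. So the identity in (6.8) gives $\int(1+y^2)|\nu|^2\le C(A+A_1)$. Applying the Cauchy–Schwarz inequality to (6.7), we get

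$$A^2\le C\,N(g)^2(A+A_1). \tag{6.13}$$

For $0\le t\le T$ we have $A\ge\chi(t)I(t)$. In particular $I(T/4)\le I(T/2)\le4A$. For $t\le T/2$, assumption **(B)** gives

$$\chi(t)I_1(t)\le I_1(T/2)\le\frac{C\,I(T/2)^2}{I(T/4)}\le\frac{CA^2}{I(T/4)}.$$

For $T/2\le t\le T$, it gives

$$\chi(t)I_1(t)\le\frac{C\chi(t)I(t)^2}{I(T/4)}\le\frac{CA\,I(t)}{I(T/4)}.$$

Integrating against $2|\chi'|$ yields $A_1\le CA^2/I(T/4)$. Also $A\le4A^2/I(T/4)$. Substituting both bounds in (6.13) proves (6.12).

Take $T=4T_n$, which is at least $2$ for large $n$. By (6.12) and (4.2), every admissible pair satisfies

$$\rho(J)+N(g)^2/n\ge c\,T_n^{-2}. \tag{6.14}$$

Since $N(g)\le C\|g\|_{\rm loc}$, we get $\Lambda_n\gtrsim T_n^{-2}$. With Theorem 4.1 and part (a), this gives $\mathcal R_n^*\asymp T_n^{-2}$.

Finally, fix $G$ as in the statement, and let the constants depend on $G$ and on a compact set of levels $u\in(0,1)$. Both $f_Y(x)$ and $f_W(x)$ are at least $c/(1+x^2)$. For $q:=F_W^{-1}(u)$ we therefore have

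$$\min\{|\widehat q_u-q|,1\}\le C|F_W(\widehat q_u)-u|,\qquad N(g)^2\le C\,\mathbb E_G\,g(q-Y)^2 .$$

Applying (6.14) to the pair from Lemma 3.3 gives $\mathcal R_u[\widehat F_n;G]\ge cT_n^{-2}$ for large $n$, uniformly over the compact set of levels. Integration over $u\in[1/3,2/3]$ gives the bound for $\mathcal R[\widehat F_n;G]$. □
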